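# THE DUALITY GAP IN TOPOLOGY OPTIMIZATION SUBJECT TO COMPLIANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lagrange duality for the minimum volume design of a body made of two well-ordered isotropic phases, or of one such phase and holes, under compliance bounds for a compact family of boundary loads. In conduction, and in linear elasticity with pure traction conditions, the primal and dual volume fractions of every strictly feasible problem satisfy $V/(1-V)\le\kappa V^*/(1-V^*)$. Here $\kappa$ is the largest ratio of the topological derivative of the compliance to its shape derivative. If the number of loads is unrestricted, this bound is optimal in every bounded Lipschitz domain and at every volume level. For holes in the plane, $\kappa=2$ in conduction and $\kappa=3$ in elasticity. We also show that penalizing the volume is not equivalent to prescribing it: for each $\varepsilon>0$ there is a single elastic load for which no multiplier produces a volume fraction in $(\varepsilon,1-\varepsilon)$. Under pure traction conditions, some interval of volumes is missed for an open and dense set of loads in $H^{-1/2}$.

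**Key words.** topology optimization, duality gap, Lagrange multiplier, topological derivative, homogenization, Runge approximation

**AMS subject classifications.** 49Q10, 49N15, 74P05, 35B27

## 1. Introduction.

Constraints in shape and topology optimization are usually added to the objective with a multiplier. At the infinitesimal level, this practice was justified by Amstutz and Ciligot-Travain [6]. The effects of a boundary displacement and of finitely many small inclusions add up to first order, so the first variations form a convex set. This yields multipliers for a general cone constraint, in terms of the shape derivative and the topological derivative [4, 13, 22]. The search for saddle points [5] and the relaxation theory of the compliance problem [1, 2, 3, 17] call for more, namely that an optimal design minimize the Lagrangian among all designs. This depends on the convexity of the whole set of attainable values.

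In conduction with fewer loads than the space dimension, the relaxed problem reduces to a convex one [10, 20]. In elasticity, the classical theory replaces the volume constraint by a term $\ell|\Omega|$ and expects a suitable $\ell$ to restore the prescribed volume. This step is discussed in [17] and left open in [2]. It is still described as unjustified in [9, section 1] and [21, Remark 1]. The hard constraint has been treated directly in the limit of vanishing volume [7, 9]. At finite volume, the set of pairs (density, stiffness) allowed by the Hashin–Shtrikman bounds is nonconvex [24]. That fact does not decide the question, since it also holds in conduction with one load.

We determine the largest possible duality gap for the multiple load problem of [6, section 5] and for its elastic counterpart under pure traction conditions. The phases are isotropic and well ordered, the weak one may be void, and the problem is assumed strictly feasible. If $V$ and $V^*$ are the primal and dual volume fractions, then

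$$\frac{V^*}{1-V^*}\le\frac{V}{1-V}\le\kappa\,\frac{V^*}{1-V^*}.$$

In every bounded Lipschitz domain, finite families of boundary loads come arbitrarily close to equality on the right, at any volume level (Theorems 3.6 and 6.2). The constant $\kappa$ is the largest ratio of the topological derivative to the shape derivative. Thus the factor 2 which separates the two local optimality conditions in [6, Remark 4] measures exactly the failure of global duality.

We then answer the question on the volume multiplier in the negative. For one elastic load, or $d$ conduction loads in dimension $d$, penalization can miss all volumes except those close to the empty and the full design (Theorem 4.3). Without a Dirichlet boundary, it misses some interval of volumes for generic loads in $H^{-1/2}$ (Theorem 5.3).

The upper bound uses the Hashin–Shtrikman principle [16] and sequential laminates [8, 12]. In conduction it amounts to the familiar comparison of these composites with the arithmetic mean of the phases, and the new point is its optimality. In elasticity that comparison generally gives too large a constant. The lower bounds use Runge approximation [18], in the spirit of localized potentials [14], to imitate arbitrary interior fields by boundary loads. These loads may be large and oscillating, and we do not estimate their size or number.

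Section 2 recalls the meaning of the dual value, and section 3 proves the sharp bound. The volume multiplier is examined in section 4 and generic loads in section 5. Section 6 transfers these results to holes.

## 2. Abstract setting.

### 2.1. Problem statement.

Let $\mathscr E$ be a set and $I$ a compact metric space. Let $K$ be the cone of nonnegative functions in $Y=\mathcal C(I)$, and $K^+$ the cone of positive Radon measures on $I$. Given $J:\mathscr E\to[0,1]$ and $G:\mathscr E\to Y$, we set

$$V=\inf\{J(\Omega):G(\Omega)\in-K\},\qquad V^*=\sup_{\mu\in K^+}\inf_{\Omega\in\mathscr E}\big[J(\Omega)+\langle\mu,G(\Omega)\rangle\big].$$

Clearly $V^*\le V$. We call $\mu$ a *global multiplier* if the inner infimum equals $V$. An element $\Omega$ is *strictly feasible* if $G(\Omega)<0$ on $I$. We assume that such an element exists.

### 2.2. Mixtures.

A *mixture* is a finite family $(\lambda_j,\Omega_j)$ with $\Omega_j\in\mathscr E$, $\lambda_j\ge0$, and $\sum\lambda_j=1$. The next lemma is classical (see [19]).

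LEMMA 2.1. *We have*

$$V^*=\inf\Big\{\sum\lambda_jJ(\Omega_j):\ \sum\lambda_jG(\Omega_j)<0\Big\},$$

*the infimum being taken over mixtures. A global multiplier exists if and only if $V=V^*$.*

*Proof.* Call $V'$ the right-hand side. Averaging the Lagrangian gives $V^*\le V'$. The points $(\sum\lambda_jJ(\Omega_j)+a,\sum\lambda_jG(\Omega_j)+y)$ with $a>0$ and $y>0$ form an open convex set which does not contain $(V',0)$. Separation provides a nonzero pair $(\gamma,\mu)\in\mathbb R_+\times K^+$ with $\gamma J+\langle\mu,G\rangle\ge\gamma V'$ on $\mathscr E$. Testing with a strictly feasible element shows that $\gamma>0$. Hence $V^*=V'$, and the supremum is attained at $\mu/\gamma$. ∎

## 3. Application to compliance constraints.

### 3.1. Problem statement.

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, scaled so that $|D|=1$. Let $\Gamma_D$ be a closed, possibly empty, subset of $\partial D$ such that $\Gamma_N=\partial D\setminus\Gamma_D\neq\emptyset$. We treat two models together.

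- *Conduction.* The state is scalar, $e(u)=\nabla u$ takes values in $\mathbb M=\mathbb R^d$, and $A^\pm=\alpha^\pm\mathrm{Id}$.
- *Elasticity.* The state is $\mathbb R^d$-valued, $e(u)$ is its symmetrized gradient, $\mathbb M$ is the space of symmetric matrices, and $A^\pm$ are isotropic Hooke tensors.

Until section 6 we assume $0<A^-<A^+$ as quadratic forms on $\mathbb M$.

Let $\mathcal V$ be the space of $H^1(D)$ states vanishing on $\Gamma_D$, and let $\mathcal R=\{v\in\mathcal V:e(v)=0\}$. The space $\mathcal U$ of boundary loads is the annihilator of $H^1_0(D)+\mathcal R$ in $\mathcal V'$. A design is a measurable set $\Omega\subset D$. Its tensor $A_\Omega$ equals $A^+$ in $\Omega$ and $A^-$ elsewhere, and its compliance under the load $\varphi$ is

$$C(\Omega,\varphi)=\sup_{v\in\mathcal V}\Big[2\langle\varphi,v\rangle-\int_DA_\Omega e(v)\cdot e(v)\,dx\Big].\tag{3.1}$$

We write $C(A,\varphi)$ when $A_\Omega$ is replaced by another tensor field $A$. The quadratic forms $C(\Omega,\cdot)$ are uniformly bounded, so their pointwise convergence is uniform on compact subsets of $\mathcal U$.

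Given continuous maps $F:I\to\mathcal U$ and $M:I\to\mathbb R$, we apply section 2 to

$$J(\Omega)=|\Omega|,\qquad G(\Omega)(\eta)=C(\Omega,F(\eta))-M(\eta).\tag{3.2}$$

The compliance decreases as $\Omega$ grows, so strict feasibility means $G(D)<0$. For the same reason, $V$ and $V^*$ do not change if only subdomains are admitted, as in [6].

### 3.2. The ratio of the topological and shape derivatives.

Set $B=(A^+-A^-)^{1/2}$. For a unit vector $n$, let $\mathbb M_n=\mathbb Rn$ in conduction and $\mathbb M_n=\{a\otimes n+n\otimes a:a\in\mathbb R^d\}$ in elasticity. Define a symmetric operator $L(n)$ on $\mathbb M$ by

$$L(n)\xi\cdot\xi=|\xi|^2-\max_{\zeta\in\mathbb M_n}\big[2\xi\cdot B\zeta-A^+\zeta\cdot\zeta\big].\tag{3.3}$$

Fix $c_0>0$ with $A^-\ge c_0A^+$. Then $c_0\mathrm{Id}\le L(n)\le\mathrm{Id}$. Denoting by $\bar L$ the mean of $L(n)$ over the unit sphere, we put

$$\kappa=\min\{k:L(n)\le k\bar L\ \ \forall n\}=\max_{n,\ f\ne0}\frac{\bar L^{-1}f\cdot f}{L(n)^{-1}f\cdot f},\qquad h(t)=\frac{\kappa t}{1-t+\kappa t}.\tag{3.4}$$

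As $L(n)$ is not constant, $\kappa>1$. Thus $h$ is increasing and concave on $[0,1]$.

The quotient in (3.4) has the following meaning, which is not used in the proofs. Let $f=Be(u)$ be evaluated in the strong phase. The numerator is the topological derivative of the compliance for a small ball of weak phase. The denominator is the density of its shape derivative at an interface with normal $n$. In plane conduction these are the integrands in [6, (5.14) and (5.13)].

In conduction, $L(n)=\mathrm{Id}-(1-\alpha^-/\alpha^+)n\otimes n$, whence

$$\kappa=\frac{d\alpha^+}{(d-1)\alpha^++\alpha^-},\qquad\kappa\bar L=\mathrm{Id}.\tag{3.5}$$

The upper bound will require the assumption

(H) the model is conduction, or $\Gamma_D=\emptyset$.

### 3.3. Preliminary lemmas.

The normalization $|D|=1$ is not used in this subsection. We denote by $(\cdot,\cdot)$ the scalar product of $L^2=L^2(D;\mathbb M)$, and set $a(u,v)=(A^+e(u),e(v))$. Let $u_\varphi$ be the state of the full design $D$ under the load $\varphi$, and let $f_\varphi=Be(u_\varphi)$. For $p\in L^2$, let $w_p\in\mathcal V$ solve

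$$a(w_p,v)=(p,Be(v))\qquad\forall v\in\mathcal V,\tag{3.6}$$

and set $\mathsf Lp=p-Be(w_p)$. The operator $\mathsf L$ is self-adjoint and

$$(p,\mathsf Lp)=\|p\|^2-\max_{v\in\mathcal V}\big[2(p,Be(v))-a(v,v)\big].\tag{3.7}$$

In particular, $c_0\mathrm{Id}\le\mathsf L\le\mathrm{Id}$. For a measurable function $m:D\to[0,1]$ we define

$$A_m=A^+-mB\big[m\,\mathrm{Id}+(1-m)\bar L\big]^{-1}B.$$

If $m$ is the characteristic function $\chi_\omega$ of a set $\omega$, then $A_m=A_{D\setminus\omega}$. We need the following form of the Hashin–Shtrikman principle.

LEMMA 3.1. *For every load $\varphi$,*

$$C(A_m,\varphi)-C(D,\varphi)=\sup_{q\in L^2}\Big[2(mq,f_\varphi)-(mq,\mathsf L(mq))-\int_Dm(1-m)\bar Lq\cdot q\,dx\Big].$$

*Proof.* Write the test function in (3.1) as $u_\varphi+v$, and set $y=f_\varphi+Be(v)$. The left-hand side is the supremum over $v$ of

$$\int_Dm\big[m\,\mathrm{Id}+(1-m)\bar L\big]^{-1}y\cdot y\,dx-a(v,v).$$

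The integrand is the maximum over $q$ of $2mq\cdot y-m^2|q|^2-m(1-m)\bar Lq\cdot q$, attained with $|q|\le|y|/c_0$. Exchange the two suprema and use (3.7). ∎

In particular $C(D\setminus\omega,\varphi)=C(D,\varphi)+T(\omega,f_\varphi)$, where

$$T(\omega,f)=\max\{2(p,f)-(p,\mathsf Lp):\ p\in L^2,\ p=0\text{ outside }\omega\}.\tag{3.8}$$

This quantity is defined for all $f\in L^2$ and increases with $\omega$. Its square root is a seminorm in $f$, and

$$\|f\|_{L^2(\omega)}^2\le T(\omega,f)\le c_0^{-1}\|f\|_{L^2(\omega)}^2,\qquad T(D,f)=(f,\mathsf L^{-1}f).\tag{3.9}$$

Next, extend $p\in L^2$ by zero, let $\hat p$ be its unitary Fourier transform, and set

$$\mathcal Q(p)=\int_{\mathbb R^d}L(y/|y|)\hat p(y)\cdot\overline{\hat p(y)}\,dy.$$

LEMMA 3.2. (i) *Under* (H), *$(p,\mathsf Lp)\le\kappa(p,\bar Lp)$ for all $p\in L^2$.*

(ii) *If $p_k\rightharpoonup0$ in $L^2$, with supports in a fixed compact subset of $D$, then $(p_k,\mathsf Lp_k)-\mathcal Q(p_k)\to0$.*

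*Proof.* Let $w_p^0$, with $\nabla w^0_p\in L^2(\mathbb R^d)$, solve $\operatorname{div}(A^+e(w_p^0)-Bp)=0$ in $\mathbb R^d$. By Plancherel's theorem and (3.3),

$$\|p\|^2-\mathcal Q(p)=(p,Be(w_p^0))=2(p,Be(w_p^0))-\int_{\mathbb R^d}A^+e(w_p^0)\cdot e(w_p^0)\,dx.$$

If $\Gamma_D=\emptyset$, the restriction of $w^0_p$ to $D$ is admissible in (3.7). Therefore $(p,\mathsf Lp)\le\mathcal Q(p)\le\kappa(p,\bar Lp)$. In conduction, (i) follows from $\mathsf L\le\mathrm{Id}$ and (3.5).

The difference in (ii) equals $(p_k,Be(z_k))$ with $z_k=w^0_{p_k}-w_{p_k}$. The functions $z_k$ solve the homogeneous equation in $D$ and have bounded energy. By interior estimates, the sequence $e(z_k)$ is relatively compact in $L^2_{\rm loc}(D)$, which proves (ii). ∎

LEMMA 3.3. *Let $g_1,\dots,g_l\in L^2$ and $\delta>0$. There exist a compact set $Z\subset D$ and loads $\varphi_1,\dots,\varphi_l\in\mathcal U$ such that*

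$$|D\setminus Z|<\delta,\qquad\|f_{\varphi_j}-g_j\|_{L^2(Z)}<\delta\quad(j=1,\dots,l).$$

*Proof.* Approximate the $g_j$ by uniformly continuous fields and apply Vitali's covering theorem. We obtain a finite union $Z\subset D$ of disjoint closed balls $Z_i$, with $|D\setminus Z|<\delta$, such that each $g_j$ is within $\delta/2$ in $L^2(Z)$ of a field constant on every ball. It suffices to show that any $p\in L^2(Z)$ orthogonal to all the $f_\varphi$ has zero mean on every ball.

For such a $p$ we have $\langle\varphi,w_p\rangle=(p,f_\varphi)=0$ for all $\varphi\in\mathcal U$. After subtracting an element of $\mathcal R$, we thus have $w_p\in H^1_0(D)$. Take a small ball centered on $\Gamma_N$ and disjoint from $\Gamma_D\cup Z$. By (3.6), the extension of $w_p$ by zero solves the homogeneous equation in this ball, so it is analytic and vanishes there. Since $D\setminus Z$ is connected, $w_p=0$ in $D\setminus Z$. Hence $\int_{Z_i}e(w_p)\,dx=0$. Now choose in (3.6) a function $v$ which is affine on $Z_i$ and zero on the other balls. This gives $\int_{Z_i}p\,dx=0$. ∎

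### 3.4. Replacing a mixture by a design.

We use two facts from homogenization theory.

- If $\Lambda$ is a convex combination of operators $L(n)$ and $m\in[0,1]$, then $A^+-mB[m\,\mathrm{Id}+(1-m)\Lambda]^{-1}B$ is the effective tensor of a sequential laminate containing the weak phase in proportion $m$. See [12] and [1, Chapter 2].
- A measurable field of effective tensors with proportions $m(x)$ is the $H$-limit of a sequence $A_{\Omega^k}$ such that $\chi_{\Omega^k}$ tends weakly-$*$ to $1-m$. The compliances then converge for every load. See [1, Chapter 1 and section 2.1].

By Carathéodory's theorem, these facts apply to the fields $A_m$.

PROPOSITION 3.4. *Assume* (H). *For every mixture $(\lambda_j,\Omega_j)$ there is a sequence of designs $\Omega^k$ such that*

$$\lim_k|\Omega^k|\le h\Big(\sum\lambda_j|\Omega_j|\Big),\qquad\lim_kC(\Omega^k,\varphi)\le\sum\lambda_jC(\Omega_j,\varphi)\quad\forall\varphi\in\mathcal U.$$

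*Proof.* Let $\chi_j$ be the characteristic function of $\omega_j=D\setminus\Omega_j$, and let $s=\sum\lambda_j\chi_j$. Note that $\sum\lambda_j(\chi_j-s)^2=s(1-s)$. Given $q\in L^2$, we test (3.8) with $\chi_jq$ and apply Lemma 3.2(i):

$$\begin{aligned}\sum\lambda_jT(\omega_j,f)&\ge2(sq,f)-(sq,\mathsf L(sq))-\sum\lambda_j\big((\chi_j-s)q,\mathsf L((\chi_j-s)q)\big)\\&\ge2(sq,f)-(sq,\mathsf L(sq))-\kappa\int_Ds(1-s)\bar Lq\cdot q\,dx.\end{aligned}$$

Put $z=s+\kappa(1-s)\in[1,\kappa]$ and $m=s/z$. Then $mz=s$ and $m(1-m)z^2=\kappa s(1-s)$. For $f=f_\varphi$, the last line is therefore the expression in Lemma 3.1 evaluated at $zq$. Taking the supremum over $q$ yields

$$C(A_m,\varphi)\le\sum\lambda_jC(\Omega_j,\varphi).$$

Moreover $1-m=h(1-s)$, so $\int_D(1-m)\,dx\le h(\sum\lambda_j|\Omega_j|)$ by Jensen's inequality. It remains to approximate $A_m$ by designs. ∎

The next proposition shows that this loss of volume cannot be reduced for a mixture of the full and the empty design, if all fields in $L^2$ are tested. Its Fourier argument is of the kind used for $H$-measures [23].

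PROPOSITION 3.5. *Let $s\in(0,1)$, and let $\omega_k\subset D$ be measurable sets such that*

$$\limsup_kT(\omega_k,g)\le sT(D,g)\qquad\forall g\in L^2.\tag{3.10}$$

*Then $\liminf_k|D\setminus\omega_k|\ge h(1-s)$.*

*Proof.* We may assume that $\chi_k=\chi_{\omega_k}$ tends weakly-$*$ to a function $m$. Given $q\in L^2$, take $g=\mathsf L(mq)/s$, and set

$$X=(mq,\mathsf L(mq)),\qquad X_k=\big((\chi_k-m)q,\mathsf L((\chi_k-m)q)\big).$$

Testing (3.8) with $\chi_kq$ gives $T(\omega_k,g)\ge2X/s-X-X_k+o(1)$, whereas $sT(D,g)=X/s$. Hence

$$\frac{1-s}{s}X\le\liminf_kX_k.\tag{3.11}$$

By adding real and imaginary parts, we extend (3.11) and Lemma 3.2(ii) to complex fields.

Fix a real function $\phi\in\mathcal C_c(D)$ and let $r_k=(\chi_k-m)\phi$. Then $r_k\rightharpoonup0$ and $\|r_k\|^2\to b:=\int_Dm(1-m)\phi^2dx$. Along a subsequence,

$$\int_{\mathbb R^d}|\hat r_k(y)|^2L(y/|y|)\,dy\to b\Lambda,$$

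where $\Lambda$ belongs to the convex hull of the $L(n)$. Choose $q=\phi\,e^{iRn\cdot x}\xi$, with $R>0$, $|n|=1$, and $\xi\in\mathbb M$. By Lemma 3.2(ii),

$$X_k=\int_{\mathbb R^d}|\hat r_k(y)|^2L\Big(\frac{y+Rn}{|y+Rn|}\Big)\xi\cdot\xi\,dy+o(1).$$

The functions $\hat r_k$ tend to zero locally uniformly, and the effect of the shift $Rn$ on $L$ vanishes as $|y|\to\infty$. Thus $X_k\to b\Lambda\xi\cdot\xi$, whatever the value of $R$.

Now let $R\to\infty$. Then $mq\rightharpoonup0$, and Lemma 3.2(ii) with dominated convergence gives $X\to L(n)\xi\cdot\xi\int_Dm^2\phi^2dx$. From (3.11) we obtain

$$\frac{1-s}{s}\Big(\int_Dm^2\phi^2dx\Big)L(n)\le b\Lambda\qquad\forall n.$$

By isotropy, this remains true when $\Lambda$ is conjugated by a rotation. Averaging over rotations replaces $\Lambda$ by $\bar L$. The definition of $\kappa$ then yields

$$\kappa\,\frac{1-s}{s}\int_Dm^2\phi^2dx\le\int_Dm(1-m)\phi^2dx.$$

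Since $\phi$ is arbitrary, $\kappa(1-s)m\le s(1-m)$ a.e. This is the inequality $1-m\ge h(1-s)$, which we integrate over $D$. ∎

### 3.5. The sharp bound.

THEOREM 3.6 (duality gap). *Let $0<A^-<A^+$ be isotropic, and let $\kappa$ and $h$ be given by* (3.4).

(i) *Under* (H), *every strictly feasible problem of the form* (3.2) *satisfies $V^*\le V\le h(V^*)$, that is,*

$$\frac{V^*}{1-V^*}\le\frac V{1-V}\le\kappa\,\frac{V^*}{1-V^*}.$$

(ii) *With or without* (H), *for all $t\in(0,1)$ and $\varepsilon>0$ there is a strictly feasible problem of the form* (3.2), *with finitely many boundary loads, such that $V^*\le t+\varepsilon$ and $V\ge h(t)-\varepsilon$.*

*Proof.* (i) By Lemma 2.1, there are mixtures with $\sum\lambda_jG(\Omega_j)<0$ and mean volume arbitrarily close to $V^*$. As $F(I)$ is compact, the designs $\Omega^k$ of Proposition 3.4 are strictly feasible for large $k$. Thus the infimum of the volume over strictly feasible designs is at most $h(V^*)$. Mixing $D$ with a small proportion of the empty design shows that $V^*<1$, so the quotients are well defined.

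(ii) Let $s=1-t$, and let $(g_j)$ be a dense sequence in $L^2$. Apply Lemma 3.3 to $g_1,\dots,g_k$ with $\delta=1/k$. This gives a set $Z_k$ and loads $\varphi_{k,j}$, whose fields we denote by $f_{k,j}$. Consider the $k$ constraints

$$C(\Omega,\varphi_{k,j})\le C(D,\varphi_{k,j})+sT(Z_k,f_{k,j})+1/k,\qquad j=1,\dots,k,$$

and call $V_k$ and $V_k^*$ the corresponding values. The design $D$ satisfies these constraints strictly. So does the mixture of $D$ and $D\setminus Z_k$ with weights $t$ and $s$. Hence $V_k^*\le t+1/k$.

Let $\Omega_k$ be feasible with $|\Omega_k|\le V_k+1/k$, and set $\omega_k=Z_k\setminus\Omega_k$. By monotonicity,

$$T(\omega_k,f_{k,j})\le sT(Z_k,f_{k,j})+1/k.$$

Both sides involve $f_{k,j}$ only on $Z_k$. By (3.9), we may therefore replace $f_{k,j}$ by $g_j$, with an error tending to zero as $k\to\infty$. This proves (3.10) for each $g_j$, and then for all $g$ by density and (3.9). Since $|D\setminus\omega_k|\le V_k+2/k$, Proposition 3.5 gives $\liminf V_k\ge h(t)$. ∎

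Under (H), the supremum of $V-V^*$ over all strictly feasible problems is therefore

$$\max_{0\le t\le1}\,(h(t)-t)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Remark* 1. Without (H), we still have $\mathsf L\le\mathrm{Id}\le\kappa_0\bar L$ with $\kappa_0=1/\lambda_{\min}(\bar L)$. Hence part (i) holds for a partly clamped elastic body with $\kappa_0$ in place of $\kappa$. This is the constant obtained by comparing $A_m$ with the arithmetic mean of the phases. We do not claim that it is optimal.

*Remark* 2. In conduction there is no gap if $F(I)$ spans a space of dimension at most $d-1$. The argument is classical [10, 20]. The compliance is convex in the coefficient, so the averaged conductivity of a mixture performs at least as well as the mixture. A simple laminate with the same proportions, whose normal is orthogonal to all the state gradients, has the same states.

## 4. The multiplier of the volume constraint.

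### 4.1. Problem statement.

In elasticity we now consider one load. In conduction we consider $d$ loads and add their compliances, which amounts to one load for an $\mathbb R^d$-valued state with $e(u)=\nabla u$ and $\mathbb M=\mathbb R^{d\times d}$. Formulas (3.7)–(3.9) and Lemma 3.3 carry over row by row. We compare the problems

$$\mathcal C(\theta)=\inf_{|\Omega|=\theta}C(\Omega,\varphi)\qquad\text{and}\qquad\inf_\Omega\big[C(\Omega,\varphi)+\ell|\Omega|\big].\tag{4.1}$$

A volume $\theta$ is *missed* if, for every $\ell\in\mathbb R$, no minimizing sequence of the second problem has volumes tending to $\theta$. In this case the second infimum is strictly less than $\mathcal C(\theta)+\ell\theta$ for all $\ell$, so the constraint $|\Omega|=\theta$ has no global multiplier. If some $\theta\in(0,1)$ is missed, then $\mathcal C$ is not convex.

### 4.2. A rigid self-equilibrated stress.

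For a symmetric matrix $\sigma$ we write $|\sigma|_*=|B^{-1}\sigma|$. The norm of $H^{-1}(O)$ is taken dual to $\|\nabla v\|_{L^2(O)}$. We construct a self-equilibrated stress of constant norm, no intermediate part of which is close to equilibrium.

LEMMA 4.1. *Let $O$ be a bounded domain and $\varepsilon\in(0,1/2)$. There is a symmetric matrix field $\tau$, divergence free in $\mathbb R^d$ and zero outside $O$, such that $|\tau|_*=1$ a.e. in $O$ and*

$$\inf\big\{\|\operatorname{div}(\chi_\omega\tau)\|_{H^{-1}(O)}:\ \omega\subset O,\ \varepsilon|O|\le|\omega|\le(1-\varepsilon)|O|\big\}>0.\tag{4.2}$$

*Proof. Step* 1: *a radial field.* Let $r=|x|$ and $\Pi=x\otimes x/r^2$. The field $a(r)\Pi+b(r)(\mathrm{Id}-\Pi)$ is divergence free if $a$ is Lipschitz and $ra'=(d-1)(b-a)$. By isotropy, $\Phi(a,b)=|a\Pi+b(\mathrm{Id}-\Pi)|_*^2$ is a positive definite quadratic form independent of $x$.

Let $\bar a=1/|\mathrm{Id}|_*$. We have $\Phi(a,a)<1$ for $0\le a<\bar a$. Also $\Phi(\bar a,\bar a)=1$ and $\partial_b\Phi(\bar a,\bar a)>0$, because $B^{-2}\mathrm{Id}$ is a positive multiple of $\mathrm{Id}$. For $a\in[0,\bar a]$, the equation $\Phi(a,b)=1$ thus has two distinct roots. The smaller one, $b_-(a)$, is smooth, satisfies $b_-(a)<a$, and vanishes at most once.

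Given $a_0\in(0,\bar a)$, solve $ra'=(d-1)(b_-(a)-a)$ inward from $a(1)=a_0$. The solution reaches $\bar a$ at some $r_0>0$. Take $b=b_-(a)$ for $r_0<r<1$, and $a=b=\bar a$ for $r<r_0$. The resulting field $\tau_1$ has norm one in the unit ball. It is smooth and invertible off at most two spheres. Moreover $\tau_1-a_0\mathrm{Id}$, extended by zero, is divergence free in $\mathbb R^d$.

*Step* 2: *an assemblage of balls.* Choose a smooth subdomain $U\subset\subset O$ with $|O\setminus U|<\varepsilon|O|$. Choose $\psi\in\mathcal C_c^\infty(O)$ equal to $|x|^2/(2(d-1))$ in $U$. The field

$$\sigma_0=a_0(\Delta\psi\,\mathrm{Id}-\nabla^2\psi)$$

is divergence free and equals $a_0\mathrm{Id}$ in $U$. Fix $a_0>0$ so small that $\max|\sigma_0|_*<1$. As in the coated sphere construction [15], cover almost all of $U$ by disjoint balls, and let $\tau$ be a rescaled copy of $\tau_1$ in each of them.

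*Step* 3: *the outer layer.* In $W=O\setminus\overline U$ we use a standard Baire argument (compare [11]). Let $\mathcal X_0$ be the set of divergence free symmetric fields $\sigma\in\sigma_0+\mathcal C_c^\infty(W)$ with $\max|\sigma|_*<1$. Its weak closure $\mathcal X$ in $L^2(W)$ is compact and metrizable. The function $\mathcal N(\sigma)=\int_W|\sigma|_*^2dx$ is lower semicontinuous on $\mathcal X$, so it has a point of continuity $\sigma$. If $\sigma_k\in\mathcal X_0$ tends weakly to $\sigma$, the convergence is therefore strong.

Fix a nonzero field $\zeta=\Delta\psi_1\mathrm{Id}-\nabla^2\psi_1$, with $\psi_1$ smooth and supported inside the unit cube, such that $|\zeta|_*\le1/2$. On each closed cube $Q\subset W$ of a fine grid, add to $\sigma_k$ a rescaled copy of $\zeta$ multiplied by $\min_Q(1-|\sigma_k|_*)$. The new field belongs to $\mathcal X_0$. As the mesh size tends to zero, it tends weakly to $\sigma_k$, and the increase of $\mathcal N$ tends to

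$$\int|\zeta|_*^2dx\int_W(1-|\sigma_k|_*)^2dx.$$

A diagonal argument and the continuity of $\mathcal N$ at $\sigma$ show that $|\sigma|_*=1$ a.e. in $W$. We set $\tau=\sigma$ in $W$ and $\tau=0$ outside $O$. All the corrections made to $\sigma_0$ are divergence free in $\mathbb R^d$, hence so is $\tau$.

*Step* 4: *rigidity.* If (4.2) fails, there are admissible sets whose characteristic functions $\chi_k$ satisfy $\operatorname{div}(\chi_k\tau)\to0$ in $H^{-1}(O)$ and tend weakly-$*$ to some $m$. Then $\operatorname{div}(m\tau)=0$ in $O$.

Where $\tau$ is smooth and invertible, we have $\operatorname{div}(\chi_k\tau)=\tau\nabla\chi_k$, so $\nabla\chi_k\to0$ locally in $H^{-1}$. On any ball, Nečas's inequality bounds the $L^2$ distance of a function to its mean by a multiple of the $H^{-1}$ norm of its gradient. Thus $\chi_k$ converges strongly to a constant near each such point, and this constant is 0 or 1.

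Each ball of Step 2 consists of at most three concentric regions of this kind. The radial stress $a$ is continuous and positive, so the equation $\operatorname{div}(m\tau)=0$ forces $m$ to take the same value in all of them. It follows that $m(\tau-a_0\mathrm{Id})$ is divergence free in $U$, as a sum of divergence free fields. Hence $a_0\nabla m=0$ in $U$. Since $U$ is connected, $m=0$ in $U$ or $m=1$ in $U$. Both cases contradict $\varepsilon|O|\le\int_Om\,dx\le(1-\varepsilon)|O|$. ∎

### 4.3. Missed volumes.

The following criterion is stated at an arbitrary scale, for use in section 5.

LEMMA 4.2. *Let $O$ be a bounded domain and $\varepsilon\in(0,1/2)$. There exist $g\in L^\infty(O;\mathbb M)$ and $\delta>0$, depending only on $O$, $\varepsilon$, and $A^\pm$, with the following property. Let $\rho,\lambda>0$ and $x_0+\rho O\subset D$. Set $\tilde D=(D-x_0)/\rho$ and $f(x)=f_\varphi(x_0+\rho x)/\lambda$. Suppose that, for some measurable $Z\subset O$,*

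$$|O\setminus Z|<\delta,\qquad\|f-g\|_{L^2(Z)}<\delta,\qquad\big|\{x\in\tilde D\setminus O:|f(x)|\le1/\delta\}\big|<\delta.\tag{4.3}$$

*Then every volume $\theta$ with $\varepsilon<(1-\theta)/(\rho^d|O|)<1-\varepsilon$ is missed.*

*Proof.* We work in $\tilde D$ with the field $f$, which only rescales the volumes and the multiplier. Let $\tau$ be given by Lemma 4.1 with $\varepsilon/2$, and set $g=B^{-1}\tau$. Then $|g|=1$ in $O$. Also $\mathsf Lg=g$, because $\tau$ is divergence free in $\mathbb R^d$. Restricting the maximum in (3.7) to $H^1_0(O)$ and using (4.2), we find $\beta>0$, independent of $\tilde D$, such that

$$(\chi_{\omega'}g,\mathsf L(\chi_{\omega'}g))\le|\omega'|-4\beta\quad\text{if }\omega'\subset O,\ \ \tfrac\varepsilon2|O|\le|\omega'|\le(1-\tfrac\varepsilon2)|O|.\tag{4.4}$$

We have $T(Z,g)\le T(\tilde D,g)=|O|$. For small $\delta$, (3.9) and (4.3) therefore give

$$T(Z,f)\le|Z|+\beta,\qquad|Z|>(1-\tfrac\varepsilon2)|O|.\tag{4.5}$$

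We claim that, for small $\delta$,

$$T(\omega,f)\ge|\omega|+3\beta\quad\text{if }\omega\subset\tilde D,\ \ \varepsilon|O|\le|\omega|\le(1-\varepsilon)|O|.\tag{4.6}$$

By (3.9) we may assume $\|f\|^2_{L^2(\omega)}\le|O|+3\beta$. Then (4.3) gives $|\omega\setminus Z|\le2\delta+\delta^2(|O|+3\beta)$, so (4.4) applies to $\omega'=\omega\cap Z$. Testing (3.8) with $\chi_{\omega'}g$ yields

$$T(\omega,f)\ge|\omega'|+4\beta-2\delta|O|^{1/2},$$

and the claim follows.

Up to a constant, the penalized functional is $\mathcal L(\omega)=T(\omega,f)-\ell|\omega|$. Let $\omega$ be as in (4.6). If $\ell\le1$, then $\mathcal L(\omega)\ge\mathcal L(\emptyset)+3\beta$. If $\ell\ge1$, then

$$\mathcal L(\omega)\ge3\beta-(\ell-1)|Z|\ge\mathcal L(Z)+2\beta.$$

Hence a minimizing sequence contains only finitely many such sets. ∎

For fixed $x_0$, $\rho$, $\lambda$, and $Z$, the conditions (4.3) define an open subset of $\mathcal U$. Indeed, the measure in the third condition is upper semicontinuous for the $L^2$ convergence of $f$.

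THEOREM 4.3 (nonexistence of the volume multiplier). *Consider elasticity with one load, or conduction with the sum of $d$ compliances, for isotropic phases $0<A^-<A^+$. For every $\varepsilon\in(0,1/2)$ there is a nonempty open set of boundary loads for which all volumes in $(\varepsilon,1-\varepsilon)$ are missed.*

*Proof.* Apply Lemma 4.2 with $O=D$, $x_0=0$, and $\rho=\lambda=1$. The third condition in (4.3) is void, and Lemma 3.3 provides a load satisfying the first two. ∎

*Remark* 3. Loads with a polynomial density on $\Gamma_N$ are dense in $\mathcal U$, so the load may be taken of this form. In conduction the number $d$ cannot be lowered, since the argument of Remark 2 makes $\mathcal C$ convex for $d-1$ loads.

## 5. Generic loads.

We keep the setting of section 4.1 and assume $\Gamma_D=\emptyset$. A *solution* will mean an $\mathbb R^d$-valued function with $\operatorname{div}(A^+e(u))=0$. The map $\varphi\mapsto u_\varphi$ is an isomorphism from $\mathcal U$ onto the space of solutions in $H^1(D)$ modulo $\mathcal R$. We shall insert a small copy of the previous construction into an arbitrary solution.

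### 5.1. Preliminary lemmas.

Consider the norm $[x]=\max_{2\le j\le d}|x_1+ix_j|$ and its open unit ball $O$. Let $g$ and $\delta$ be given by Lemma 4.2 for this domain and $\varepsilon=1/4$. The homogeneous polynomial

$$P_N=\frac1{N(N+1)}\nabla\sum_{j=2}^d\operatorname{Re}(x_1+ix_j)^{N+1}$$

is the gradient of a harmonic function, hence a solution in both models. The entries $(j,j)$ and $(1,j)$ of $-e(P_N)$ are the real and imaginary parts of $(x_1+ix_j)^{N-1}$. Thus, with $c_1,c_2>0$ independent of $N$,

$$4c_1[x]^{N-1}\le|Be(P_N)(x)|\le c_2[x]^{N-1}.\tag{5.1}$$

Fix $b>1$ such that $|\{1\le[x]\le b^2\}|<\delta/2$.

LEMMA 5.1. *There exist a polynomial solution $Q$ of degree $N>d+1$ and a measurable set $Z\subset O$ such that $|O\setminus Z|<\delta$, $\|Be(Q)-g\|_{L^2(Z)}<\delta$, and*

$$|Be(Q)(x)|\ge2c_1([x]/b)^{N-1}>2/\delta\qquad\text{for }[x]\ge b^2.$$

*Proof.* Apply Lemma 3.3 in a ball centered at the origin and containing $\overline O$, with $g$ extended by zero. This gives a set $Z$ and a solution with the first two properties. The solution is biharmonic, so its expansion in homogeneous polynomials converges in $\mathcal C^1(\overline O)$. Each term is itself a solution. We may thus replace it by a polynomial solution $Q_0$.

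Take $Q=Q_0+b^{1-N}P_N$ with $N$ large. By (5.1), the strain of the added term tends to zero uniformly in $O$. For $[x]\ge b^2$ we have $([x]/b)^{N-1}\ge[x]^{(N-1)/2}$. For large $N$, this exceeds any given multiple of $1+|Be(Q_0)(x)|$ throughout that region. ∎

LEMMA 5.2. *Let $u\in H^1(D)$ be a solution and $N\ge1$. There are solutions $u'$, with $\|\nabla(u'-u)\|_{L^2(D)}$ arbitrarily small, whose derivatives of orders $1$ to $N$ vanish at some point of $D$.*

*Proof.* Fix $z\in\partial D$. Since $D$ is Lipschitz, there are a unit vector $n$ and $c\in(0,1)$ such that, for small $r$, the ball $\mathbb B(z+rn,cr)$ lies in $D$ and the ball $\mathbb B(z-rn,cr)$ lies outside $D$.

Let $E$ be the fundamental matrix of $\mathcal A=\operatorname{div}(A^+e(\cdot))$. Let $\mathcal W$ be the linear span of the constants and of the columns of $\partial_jE(\cdot-y)$, for $1\le j\le d$ and $y\in\mathbb B(-n,c/2)$. The gradients of these functions decay like $|x|^{-d}$, so they are square integrable outside $\mathbb B(-n,c)$.

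We claim that every solution defined near $n$ has the same Taylor polynomial of degree $N$ at $n$ as some element of $\mathcal W$. Let $\Theta$ be a vector distribution supported at $n$ which annihilates $\mathcal W$. The gradient of $E*\Theta$ vanishes in $\mathbb B(-n,c/2)$. By analyticity, $E*\Theta$ equals a constant $v_0$ in $\mathbb R^d\setminus\{n\}$. Then $E*\Theta-v_0$ is supported at $n$, and $\Theta=\mathcal A(E*\Theta-v_0)$ annihilates every solution defined near $n$. The claim follows by finite-dimensional duality.

Apply the claim to $u_r(x)=(u(z+rx)-u(z+rn))/r$, choosing the element $w_r\in\mathcal W$ as a fixed linear function of the Taylor polynomial. Interior estimates give

$$\|\nabla w_r\|_{L^2(\mathbb R^d\setminus\mathbb B(-n,c))}\le c_3\|\nabla u_r\|_{L^2(\mathbb B(n,c))},$$

with $c_3$ independent of $r$. The derivatives of $u'=u-rw_r((\cdot-z)/r)$ of orders 1 to $N$ vanish at $z+rn$. Finally,

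$$\|\nabla(u'-u)\|_{L^2(D)}\le c_3\|\nabla u\|_{L^2(\mathbb B(z+rn,cr))}\to0\quad\text{as }r\to0.\qquad∎$$

### 5.2. Generic nonexistence of the multiplier.

THEOREM 5.3. *In the setting of Theorem* 4.3, *assume $\Gamma_D=\emptyset$. For every load in an open and dense subset of $\mathcal U$, a nonempty open interval of volumes is missed.*

*Proof.* The loads satisfying (4.3) for some $x_0$, $\rho$, $\lambda$, and $Z$ form an open set. By Lemma 5.2, it suffices to approximate a solution $u'$ with $e(u')(x)=O(|x-x_0|^N)$ near some $x_0\in D$, where $N$ is the degree in Lemma 5.1. Take $x_0=0$. Fix a small $\gamma>0$ and consider

$$u_{\rho,s}=u'+\gamma\rho^NQ(\cdot/\rho)+sP_{N+1},\qquad0<\rho<1,\quad0\le s\le\gamma.$$

These solutions are within $O(\gamma)$ of $u'$ in $H^1(D)$, uniformly in $\rho$ and $s$. Set $\lambda=\gamma\rho^{N-1}$ and $f(x)=Be(u_{\rho,s})(\rho x)/\lambda$. There are $r_1,c_4>0$, independent of $\rho$ and $s$, such that

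$$|f(x)-Be(Q)(x)|\le c_4\rho|x|^N\qquad\text{for }\rho|x|\le r_1.$$

The first two conditions in (4.3) thus hold for small $\rho$. After decreasing $r_1$, the right-hand side is at most $c_1([x]/b)^{N-1}$. By Lemma 5.1, $|f(x)|>1/\delta$ whenever $[x]\ge b^2$ and $\rho|x|\le r_1$.

It remains to treat the points $y\in D$ with $|y|>r_1$. There $|Be(P_{N+1})(y)|$ is bounded below, by (5.1). Hence the values of $s$ for which $|Be(u_{\rho,s})(y)|\le\lambda/\delta$ form a set of length $O(\rho^{N-1})$, uniformly in $y$. By Fubini's theorem, for some $s\in[0,\gamma]$ the set of these points $y$ has measure $O(\rho^{N-1})$. After rescaling, its measure is $O(\rho^{N-1-d})$, which is less than $\delta/2$ for small $\rho$. Together with the choice of $b$, this gives the third condition in (4.3). ∎

The intervals obtained in this proof are short and close to $\theta=1$. Density is asserted only for the norm of $\mathcal U$, which is that of $H^{-1/2}(\partial D)$.

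## 6. Perforated domains.

We now take $A^-=0$. The designs are the Lipschitz subdomains $\Omega$ of $D$ such that $D\setminus\Omega$ is compact. Their compliance, given by (3.1), is denoted by $C_0$. For $\alpha\in(0,1)$, the index $\alpha$ refers to the two-phase problem with $A^-=\alpha A^+$. Clearly $C_0\ge C_\alpha$, with equality for $\Omega=D$.

LEMMA 6.1. *For each $\gamma\in(0,1)$ there is $\alpha_\gamma\in(0,1/2)$, independent of $D$, with the following property. For every measurable $\omega\subset D$ there are finite unions $\Sigma_k\subset D$ of disjoint closed cubes such that $|\Sigma_k|\to(1-\gamma)|\omega|$ and, for $0<\alpha\le\alpha_\gamma$,*

$$C_0(D\setminus\Sigma_k,\varphi)\le C_\alpha(D\setminus\omega,\varphi)+o(1),$$

*uniformly on compact sets of loads.*

*Proof.* Let $Q'\subset Q$ be concentric cubes with $|Q'|=(1-\gamma)|Q|$. By the extension theorem and the inequality of Poincaré or Korn, every $v\in H^1(Q\setminus Q')$ has an extension $\tilde v$ to $Q$ with

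$$\alpha_\gamma\int_QA^+e(\tilde v)\cdot e(\tilde v)\,dx\le\int_{Q\setminus Q'}A^+e(v)\cdot e(v)\,dx.$$

By scaling, $\alpha_\gamma$ does not depend on $Q$. Let $\omega_k\subset\subset D$ be finite unions of grid cubes with $\chi_{\omega_k}\to\chi_\omega$ in $L^1$. Let $\Sigma_k$ be the union of the corresponding closed cubes $Q'$. Extending test functions cube by cube gives $C_0(D\setminus\Sigma_k,\varphi)\le C_\alpha(D\setminus\omega_k,\varphi)$. The right-hand side tends to $C_\alpha(D\setminus\omega,\varphi)$, since the coefficients are uniformly elliptic and converge in measure. ∎

For $A^-=0$, the operator $L(n)$ in (3.3) is the orthogonal projection onto $(B\mathbb M_n)^\perp$. The spaces $\mathbb M_n$ have trivial intersection, so $\bar L$ is still positive definite. Hence (3.4) defines a finite $\kappa$, which is the limit of $\kappa_\alpha$ as $\alpha\to0$.

THEOREM 6.2. *Theorems* 3.6, 4.3, *and* 5.3 *hold for perforated domains of an isotropic material, under their respective assumptions on the loads and on $\Gamma_D$. For $d=2,3$ the constant $\kappa$ is given in Table* 1.

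TABLE 1. *The constant $\kappa$ for holes ($\nu$ is the Poisson ratio).*

| Model | 2D | 3D |
|---|---|---|
| Conduction | $2$ | $3/2$ |
| Elasticity | $3$ | $\dfrac{\max\{15(1-\nu),\,12\}}{7-5\nu}$ |

*Proof.* Let $V$ and $V^*$ be the values of a strictly feasible problem with holes, and let $\alpha\le\alpha_\gamma$. From $C_0\ge C_\alpha$ and Lemmas 2.1 and 6.1 we obtain

$$V_\alpha\le V,\qquad V^*_\alpha\le V^*\le V_\alpha^*+\gamma.$$

Under (H), we apply Lemma 6.1 to the strictly feasible designs found in the proof of Theorem 3.6(i). This gives $V\le h_\alpha(V_\alpha^*)+\gamma\le h_\alpha(V^*)+\gamma$. Since $\alpha_\gamma$ does not depend on the loads, both parts of Theorem 3.6 follow by taking $\gamma$ and $\alpha$ small.

For the other two theorems, it suffices to extend the conclusion of Lemma 4.2. When $A^-=\alpha A^+$ we have $B=\sqrt{1-\alpha}\,(A^+)^{1/2}$, so $g$ and $\beta$ can be chosen independently of $\alpha\in(0,1/2)$. Fix $\gamma<\min\{\varepsilon/2,\beta/|O|\}$, then $\alpha=\alpha_\gamma$, and then $\delta$. The lower bound (4.6) on the increase of compliance holds for holes, because $C_0\ge C_\alpha$. By (4.5) and Lemma 6.1, there is a set of holes $\Sigma$ with $|\Sigma|>(1-\varepsilon)|O|$ which increases the compliance by at most $|\Sigma|+2\beta$. The final comparison in the proof of Lemma 4.2 then applies with $\Sigma$ in place of $Z$, with a margin $\beta$.

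It remains to compute $\kappa$. For conduction we use (3.5). In elasticity, $\kappa$ is the largest eigenvalue of $\bar L^{-1}L(n)$. By isotropy, the trace of this operator does not depend on $n$, so averaging shows that it equals $\dim\mathbb M$. For $d=2$ the operator has rank one, whence $\kappa=3$.

For $d=3$ it has rank three and trace six. By (3.3), $\bar L$ has the eigenvalue $2(1-2\nu)/(3(1-\nu))$ on multiples of $\mathrm{Id}$. Since $\operatorname{tr}\bar L=3$, its eigenvalue on trace-free matrices is $(7-5\nu)/(15(1-\nu))$. The trace-free matrices $\xi$ with $\xi n=0$ form a plane on which $L(n)$ is the identity. They give $\bar L^{-1}L(n)$ the double eigenvalue $15(1-\nu)/(7-5\nu)$. The remaining nonzero eigenvalue is therefore $12/(7-5\nu)$. ∎

In particular, for perforated plane elastic bodies under pure traction, the supremum of the duality gap is the fraction $2-\sqrt3$ of the design domain, whatever the Poisson ratio.
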